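# A SHARP CONVERGENCE CRITERION FOR SAV TIME DISCRETIZATIONS OF SMOOTH PERIODIC QUASILINEAR GRADIENT FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Euler, BDF2, and Crank–Nicolson scalar auxiliary variable (SAV) schemes, discrete in time only, for periodic $L^2$ and $H^{-1}$ gradient flows. The explicitly treated energy $\int F(x,u,\nabla u)\,dx$ is smooth and bounded below, with no growth or convexity assumption. For a smooth, strictly parabolic solution, we prove that a scheme converges under all perturbations of infinite order in the time step if and only if the Hessian of $F$ in $\nabla u$ does not exceed an explicit threshold along the solution. Without stabilization the three thresholds are $1$, $1/3$, and $0$. Up to and including the threshold, the error has optimal order in every Sobolev norm. For generic smooth, strictly parabolic initial data above it, the computed pair $(u,r)$ fails to converge to the exact one, even in distributions and in exact arithmetic. For a class of energies quadratic in $\nabla u$, a subsequence converges to a solution of a different equation.

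**Key words.** gradient flows, scalar auxiliary variable, quasilinear parabolic equations, energy stability, nonconvergence

**AMS subject classifications.** 65M12, 65M15, 35K59

## 1. Introduction

This paper determines which splittings of a free energy make the SAV schemes converge. The SAV approach of Shen, Xu, and Yang [12, 13] splits the energy into a quadratic part and a remainder $E_1$, and carries $\sqrt{E_1}$ as an extra unknown. A lower bound on $E_1$ is enough for the schemes to dissipate a modified energy at every step size.

Shen and Xu [11] proved convergence for $E_1=\int F(u)\,dx$, where the explicit term has lower order than the implicit one. For anisotropic, heterogeneous, or area-type energies, $E_1$ depends on $\nabla u$ and the two terms have the same order. It is cautioned in [13] that $E_1$ should not dominate, and Yang [15] found numerically that an anisotropic model needs stabilizing terms. To our knowledge, no theorem says exactly how large $E_1$ may be, or what happens when it is larger. The failures of SAV described in [3, 8] concern a fixed or large time step.

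For implicit-explicit schemes without an auxiliary variable, convergence under a bound on the explicit part is classical [5, 1, 2], and linear stability is well understood [10, 4]. The thresholds below are the ones that frozen-coefficient analysis gives for those schemes. Linear instability does not settle the question for SAV, however. The energy law forbids blow-up, and the auxiliary variable might suppress a growing mode at a cost that vanishes with the time step. We show that the cost can be a fixed amount of energy, which is never recovered.

Let $\Omega=(\mathbb R/2\pi\mathbb Z)^d$ with $d\ge1$, let $L=-\Delta+\lambda$ with $\lambda\ge0$, and set
$$E[u]=\tfrac12(Lu,u)+E_1[u],\qquad E_1[u]=\int_\Omega F(x,u,\nabla u)\,dx. \tag{1.1}$$
We assume that $F(x,u,p)$ is $C^\infty$ and that $E_1\ge C_0>0$ on smooth functions. With $g(u)=F_u-\nabla\cdot F_p$, the gradient flow is
$$u_t=\mathcal G(Lu+g(u)),\qquad \mathcal G=-(-\Delta)^{\nu-1}, \tag{1.2}$$
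where $\nu=1$ for the $L^2$ flow and $\nu=2$ for the $H^{-1}$ flow. We call a solution *regular* if $u\in C^\infty([0,T]\times\Omega)$ and $I+F_{pp}(x,u,\nabla u)$ is positive definite. For such a solution put
$$\Lambda(t)=\max_{x\in\Omega}\lambda_{\max}\big(F_{pp}(x,u,\nabla u)\big).$$

With $r=\sqrt{E_1[u]}$ and $N(u)=g(u)/\sqrt{E_1[u]}$, the pair $w=(u,r)$ solves
$$u_t=\mathcal G(Lu+rN(u)),\qquad r_t=\tfrac12(N(u),u_t). \tag{1.3}$$
For a time step $\tau$ and a stabilization constant $S\ge0$, the SAV schemes are
$$Du^n=\tau\mathcal G\big(L\hat u^n+SL(\hat u^n-\bar u^n)+\hat r^nN(\bar u^n)\big), \tag{1.4a}$$
$$Dr^n=\tfrac12\big(N(\bar u^n),Du^n\big), \tag{1.4b}$$
with the following notation.

| | $Dw^n$ | $\hat w^n$ | $\bar w^n$ | $\Lambda_0$ |
|---|---|---|---|---|
| Euler | $w^{n+1}-w^n$ | $w^{n+1}$ | $w^n$ | $1$ |
| BDF2 | $\frac12(3w^{n+1}-4w^n+w^{n-1})$ | $w^{n+1}$ | $2w^n-w^{n-1}$ | $\frac13$ |
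| Crank–Nicolson (CN) | $w^{n+1}-w^n$ | $\frac12(w^{n+1}+w^n)$ | $\frac12(3w^n-w^{n-1})$ | $0$ |

Each scheme starts from $r^0=\sqrt{E_1[u^0]}$ with one Euler step. The original schemes have $S=0$.

Put $Q(w)=\frac12(Lu,u)+r^2$. Testing (1.4a) with the expression on which $\mathcal G$ acts, and (1.4b) with $2\hat r^n$, gives the usual energy law
$$\tilde E^{n+1}+\tau^{-1}\|Du^n\|_*^2\le\tilde E^n,\qquad n\ge1. \tag{1.5}$$
Here $\|\cdot\|_*$ is the $L^2$ norm if $\nu=1$, and the $\dot H^{-1}$ norm of the mean-free part if $\nu=2$. Writing $L[z]=(Lz,z)$, the modified energy is
$$\tilde E^n=\begin{cases}Q(w^n)&\text{(Euler)},\\ \frac12Q(w^n)+\frac12Q(2w^n-w^{n-1})+\frac S2L[u^n-u^{n-1}]&\text{(BDF2)},\\ Q(w^n)+\frac S4L[u^n-u^{n-1}]&\text{(CN)}.\end{cases}$$

Convergence to a regular solution is decided by the number
$$\Lambda_*=\Lambda_0+(1+\Lambda_0)S. \tag{1.6}$$

- If $\Lambda\le\Lambda_*$ on $[0,T]$, the error has optimal order in every $H^s$ (Theorem 3.2).
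- If $\Lambda>\Lambda_*$ at some time, perturbations smaller than every power of $\tau$ can destroy even the distributional convergence of $(u,r)$ (Theorem 5.2).
- If $\Lambda(0)>\Lambda_*$, the same failure occurs with no perturbation for generic smooth data (Theorem 5.3).

For example, let $F=b\sqrt{1+|p|^2}+W(u)$ with $b>0$ and $W\ge0$. Then $\Lambda\equiv b$, because $\nabla u$ vanishes somewhere. The scheme converges to every smooth solution if $b\le\Lambda_*$, and fails for generic smooth data otherwise.

Two ideas are borrowed. One is Strang's use of highly accurate approximate solutions to reduce convergence to linear stability [14], with initial layers as in [7]. The other is Grenier's use of approximate solutions to prove nonlinear instability [6]. Our main construction is a two-scale solution of the nonlinear, nonlocal scheme that grows from an arbitrarily small seed until a single step dissipates a fixed amount of energy.

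Section 2 treats approximate solutions, and section 3 proves the error estimate. Section 4 constructs the oscillating solutions, and section 5 derives the divergence results from them.

We write $t^n=n\tau$, $\|\cdot\|$ for the $L^2$ norm, $\|u\|_s$ for the $H^s$ norm, and $\|(u,r)\|_s=\|u\|_s+|r|$. For a symmetric operator $B$ we put $B[z]=(Bz,z)$. The step function equal to $w^n$ on $[t^n,t^{n+1})$ is $w_\tau=(u_\tau,r_\tau)$. The order $q$ is $1$ for Euler and $2$ for the other schemes. Constants do not depend on $\tau$ or $n$, and $\tau$ is small.

## 2. Approximate solutions

For the three schemes, $\hat w^n=\tilde w^n+cDw^n$ with $c=1,\frac23,\frac12$, where $\tilde w^n$ is a fixed combination of $w^n$ and $w^{n-1}$. Put
$$K=(I-c\tau(1+S)\mathcal GL)^{-1}\mathcal G,\qquad N=N(\bar u^n),\qquad \psi=L((1+S)\tilde u^n-S\bar u^n).$$
Then (1.4) is equivalent to
$$Du^n=\tau K(\psi+\hat r^nN),\qquad \hat r^n=\frac{2\tilde r^n+c\tau(N,K\psi)}{2-c\tau(N,KN)}. \tag{2.1}$$
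The denominator is at least $2$, since $K\le0$. We write (2.1) as $w^{n+1}=\Psi(w^n,w^{n-1})$, or as $Dw^n=\tau X_\tau(w^n,w^{n-1})$.

The multiplier $\tau K$ maps $H^{s-2}$ to $H^s$ uniformly in $\tau$. Also, $K$ has a Taylor expansion in $\tau$ of any order, with a finite loss of derivatives. Hence $X_\tau$ has Taylor expansions of all orders in $\tau$ and its arguments, uniformly on bounded subsets of $C^\infty$. The map $w\mapsto X_0(w,w)$ is the vector field of (1.3).

Consider families indexed by a sequence $\tau\to0$ and by $O(1/\tau)$ consecutive values of $n$. Such a family is *negligible* if $\max_n\|\cdot\|_s=O(\tau^k)$ for all $s$ and $k$. It is *moderate* if for each $s$ this maximum is $O(\tau^{-k})$ for some $k$.

A family of smooth $w^n$ is an *approximate solution* if $r^0-\sqrt{E_1[u^0]}$ and the defects $w^{n+1}-\Psi(w^n,w^{n-1})$ are negligible, with the Euler step used at $n=0$. It *starts from* $u_0$ if $u^0-u_0$ is negligible. Exact solutions of (1.4) are included.

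### 2.1. A perturbation lemma

**Lemma 2.1.** *Let $Y$ be a moderate approximate solution that is bounded in $W^{1,\infty}\times\mathbb R$. Suppose that the solution operators of*
$$y^{n+1}=\Psi'(Y^n,Y^{n-1})(y^n,y^{n-1}) \tag{2.2}$$
*between any two time levels are bounded on $(H^1\times\mathbb R)^2$ by a fixed power of $1/\tau$. If $w$ is an approximate solution and $w^0-Y^0$ is negligible, then $w-Y$ is negligible.*

*Proof.* By (2.1), $\Psi'$ is a sum of three kinds of terms: bounded Fourier multipliers, second-order differential operators with moderate coefficients followed by $\tau K$, and finite-rank operators with moderate smooth kernels. Let $\partial_j$ act as zero on the scalar component. The commutator of $\partial_j$ with $\Psi'$ is then bounded on each $H^s\times\mathbb R$ by a power of $1/\tau$.

Differentiate (2.2) and apply Duhamel's formula. Since there are $O(1/\tau)$ steps, a polynomial bound for the solution operators on $H^s$ gives one on $H^{s+1}$. Such a bound therefore holds for every integer $s\ge1$.

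Fix $s>d/2+2$. By the Moser estimates, $\Psi''$ is polynomially bounded on the unit $H^s$ ball about $(Y^n,Y^{n-1})$. Put $\epsilon_n=\max_{i\le n}\|w^i-Y^i\|_s$, so that $\epsilon_1$ is negligible. As long as $\epsilon_n\le1$, Duhamel's formula gives
$$\epsilon_{n+1}\le\omega_\tau+C\tau^{-k}\epsilon_n^2$$
with a fixed $k$ and a negligible $\omega_\tau\ge\epsilon_1$. By induction, $\epsilon_n\le2\omega_\tau$ for small $\tau$. ∎

### 2.2. Smooth approximate solutions

The next lemma needs no condition on $\Lambda$.

**Lemma 2.2.** *Let $u$ be a regular solution on $[0,T]$. There is an approximate solution $Z^n=(U^n,R^n)$, $t^n\le T$, starting from $u(0)$, with an asymptotic expansion*
$$Z^n\sim w(t^n)+\sum_{j\ge q}\tau^jw_j^n(t^n). \tag{2.3}$$
*Each $w_j^n(t)$ is bounded, with all its derivatives in $(t,x)$, uniformly in $n$.*

*Proof.* We seek $w_j^n$, $j\ge1$, in the class of sequences that tend to a limit $w_j^\infty$ faster than every power of $1/n$, with all derivatives. Insert the series into $DZ=\tau X_\tau$, write $t^{n\pm1}=t\pm\tau$, and expand at fixed $t$. The coefficient of $\tau^j$ reads
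$$Dw_j^n(t)=f_j^n(t),\qquad n\ge1, \tag{2.4}$$
where $D$ acts on the index alone. The sequence $f_j$ lies in the same class and depends only on earlier terms. Moreover $f_1=0$ by (1.3). The Euler step prescribes $w_j^1(0)-w_j^0(0)$ in terms of earlier terms, and we take $w_j^1-w_j^0$ constant in $t$.

Assume inductively that $f_j^\infty=0$. The characteristic roots of $D$ are $1$ and either $0$ or $\frac13$. Hence (2.4) determines the increments $w_j^{n+1}-w_j^n$, and they decay rapidly.

It remains to choose $w_j^\infty$. The condition $f_{j+1}^\infty=0$ is the linearization of (1.3) about $w$, with unknown $w_j^\infty$ and a known smooth source. The condition $w_j^0(0)=0$ fixes its initial value. This is a uniformly parabolic linear equation coupled to a scalar ODE through smooth finite-rank terms, so it has a smooth solution on $[0,T]$. The induction is complete.

For BDF2 and CN, the exact solution has defect $O(\tau^3)$ for $n\ge1$ and $O(\tau^2)$ for $n=0$. The construction then gives $w_1=0$.

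Finally, sum the series by keeping the $j$th term only when $\tau<\tau_j$, where $\tau_j\to0$ sufficiently fast. ∎

## 3. Convergence and error estimate

**Lemma 3.1.** *Let $u$ be regular with $\Lambda\le\Lambda_*$ on $[0,T]$. For $Y=Z$, the solution operators of (2.2) have norm $O(\tau^{-1/2})$ on $(H^1\times\mathbb R)^2$.*

*Proof.* Let $y=(z,\sigma)$ have norm at most $1$ at two consecutive starting levels. If $\nu=2$, the means of $z^n$ are annihilated by $D$, so they stay bounded. We subtract them and regard their contribution as a smooth bounded source. For both flows we then have
$$\|z\|^2\le\|z\|_*\|z\|_1. \tag{3.1}$$

Define the symmetric operator
$$A(t)=rN'(u)=g'(u)-\frac{(g(u),\cdot)}{2E_1[u]}\,g(u).$$
Since $Z^n-w(t^n)=O(\tau)$ in every norm, the linearization of (1.4) takes the form
$$Dz^n=\tau\mathcal G\big((1+S)L\hat z^n+(A(t^n)-SL)\bar z^n+\phi^n\big), \tag{3.2}$$
$$|D\sigma^n|\le C\|Dz^n\|_*+C\tau(1+\|\bar z^n\|). \tag{3.3}$$
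Put $\delta=z^{n+1}-z^n$ and $\delta_-=z^n-z^{n-1}$. The remainder $\phi^n$ satisfies
$$|(\phi^n,\delta)|\le C(1+|\hat\sigma^n|)\|\delta\|_*+C\tau\|\bar z^n\|_1\|\delta\|_1.$$

Let $B=L+A$ and $P=\Lambda_*L-A$, evaluated at $t^n$. Expanding the quadratic forms gives
$$\big((1+S)L\hat z^n+(A-SL)\bar z^n,\delta\big)=\tfrac12B[z^{n+1}]-\tfrac12B[z^n]+J[\delta]-J[\delta_-]+\Gamma, \tag{3.4}$$
where
$$\begin{array}{lll}\text{Euler:}&J=0,&\Gamma=\frac12P[\delta];\\[2pt] \text{BDF2:}&J=\frac18(B+3P),&\Gamma=\frac18B[\delta+\delta_-]+\frac38P[\delta-\delta_-];\\[2pt] \text{CN:}&J=\frac14P,&\Gamma=\frac14P[\delta-\delta_-].\end{array}$$

The mixed term in $A[z]$ is $\int F_{up}\cdot\nabla(z^2)\,dx$. Integrating it by parts, we find
$$\Big|A[z]-\int_\Omega F_{pp}\nabla z\cdot\nabla z\,dx\Big|\le C\|z\|^2.$$
Parabolicity gives $B[z]\ge c\|z\|_1^2-C\|z\|^2$, and $\Lambda\le\Lambda_*$ gives $P[z]\ge-C\|z\|^2$. By (3.1), for any $\varepsilon>0$,
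$$B_+[z]:=B[z]+C\|z\|_*^2\ge\tfrac c2\|z\|_1^2,$$
$$P_+[z]:=P[z]+\varepsilon\tau^{-1}\|z\|_*^2+C_\varepsilon\tau\|z\|_1^2\ge0.$$
Form $J_+$ and $\Gamma_+$ from $B_+$ and $P_+$. Both are nonnegative. Put $\mathcal H^n=\frac12B_+[z^n]+J_+[z^n-z^{n-1}]$, with the forms evaluated at $t^n$.

Take the $*$ inner product of (3.2) with $\delta/\tau$. For all three schemes, $(Dz^n,\delta)_*\ge\|\delta\|_*^2-\frac14\|\delta_-\|_*^2$. In (3.4), replace $B,P$ by $B_+,P_+$ and drop $\Gamma_+$. Note that $A(t^{n+1})-A(t^n)=O(\tau)$ from $H^1$ to $H^{-1}$. Young's inequality bounds the resulting errors, and we obtain
$$\begin{aligned}&\mathcal H^{n+1}-\mathcal H^n+\tau^{-1}\big(\|\delta\|_*^2-\tfrac14\|\delta_-\|_*^2\big)\\&\qquad\le C\varepsilon\tau^{-1}\big(\|\delta\|_*^2+\|\delta_-\|_*^2\big)+C_\varepsilon\tau\Big(1+\sum_{i=n-1}^{n+1}\big(\|z^i\|_1^2+|\sigma^i|^2\big)\Big).\end{aligned} \tag{3.5}$$

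With indices running from the starting levels, let
$$\Theta_n=\max_{i\le n}\|z^i\|_1^2+\tau^{-1}\sum_{i<n}\|z^{i+1}-z^i\|_*^2.$$
Summing (3.3) and using the Cauchy–Schwarz inequality gives $|\sigma^n|^2\le C(1+\Theta_n)$. Now fix $\varepsilon$ small and sum (3.5). The starting terms are $O(\tau^{-1})$, so
$$\Theta_{n+1}\le C\tau^{-1}+C\tau\sum_{i\le n+1}\Theta_i.$$
The discrete Gronwall inequality yields $\Theta_n\le C\tau^{-1}$. ∎

**Theorem 3.2.** *Let $u$ be a regular solution with $\Lambda(t)\le\Lambda_*$ on $[0,T]$. Every approximate solution starting from $u(0)$, and in particular the exact solution of (1.4), satisfies*
$$\max_{t^n\le T}\big(\|u^n-u(t^n)\|_s+|r^n-r(t^n)|\big)=O(\tau^q)\quad\text{for every }s. \tag{3.6}$$

*Proof.* By Lemmas 3.1 and 2.1, the difference between the approximate solution and $Z$ is negligible. Now use (2.3). ∎

## 4. Oscillating approximate solutions

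### 4.1. A linear recurrence

**Lemma 4.1.** *Let $\beta$ range over a compact subset of $(\Lambda_0,\infty)$. There are $\rho>1$ and $C$ such that, for all large $M$, the problem*
$$v^1+\beta v^0=f^0,\qquad \hat v^m+\beta\bar v^m=f^m\quad(1\le m<M),\qquad v^M=f^M,$$
*with values in any Banach space, has a unique solution, and*
$$\max_m\rho^{M-m}|v^m|\le C\max_m\rho^{M-m}|f^m|.$$
*If $f^m=0$ for $m<M$, then $Dv^{M-1}=\gamma f^M$ with a scalar $\gamma\ge1$.*

*Proof.* Up to a constant factor, the three characteristic polynomials are
$$\zeta^2+\beta\zeta,\qquad \zeta^2+2\beta\zeta-\beta,\qquad \zeta^2+(1+3\beta)\zeta-\beta.$$
Each is negative at $-1$, nonpositive at $0$, and positive at $\frac12$. Its roots therefore satisfy $\zeta_-<-1$ and $0\le\zeta_+<\frac12$. Choose $1<\rho<\min_\beta|\zeta_-|$, and normalize $|f^m|\le\rho^{m-M}$.

For $y^m=v^{m+1}-\zeta_-v^m$, the equations with $m\ge1$ give
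$$y^m=\zeta_+^my^0+O(\rho^{m-M}),\qquad v^m=\zeta_-^{m-M}f^M-\sum_{i=m}^{M-1}\zeta_-^{m-1-i}y^i.$$
The first equation is $y^0+(\zeta_-+\beta)v^0=f^0$. As $M\to\infty$ it becomes
$$\Big(\frac{\zeta_++\beta}{\zeta_+-\zeta_-}+o(1)\Big)y^0=O(\rho^{-M}),$$
with a right side that depends only on $f$. The fraction is bounded away from zero. Thus $y^0$ is uniquely determined and is $O(\rho^{-M})$, and the bound follows.

If only $f^M$ is nonzero, then $v^m=(\zeta_-^{m-M}+o(1))f^M$ for $m\ge M-2$. Hence $\gamma$ tends to $1-\zeta_-^{-1}$ or to $\frac12(3-4\zeta_-^{-1}+\zeta_-^{-2})$. Both limits exceed $1$, uniformly in $\beta$. ∎

### 4.2. The nonlinear construction

**Proposition 4.2.** *Let $u$ be regular, with $\Lambda(t_0)>\Lambda_*$ for some $t_0\in[0,T)$. There are $\eta>0$, $\rho>1$, and a sequence $\tau\to0$ with the following property. Let $n_0=\lfloor t_0/\tau\rfloor$, and let $M=M(\tau)\to\infty$ with $M\tau\to0$. Then there is a family $Y^m=Z^{n_0+m}+V^m$, $0\le m\le M$, such that:*

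1. *$V$ is bounded in $W^{1,\infty}\times\mathbb R$, and $\|V^m\|_s\le C_s\tau^{-s}\rho^{m-M}$ for all integers $s\ge0$.*
2. *The defects of $Y$ are negligible for $1\le m<M$. If $t_0=0$, then $Y$ is an approximate solution.*
3. *The first component $Y_u$ satisfies $\|DY_u^{M-1}\|_*^2\ge2\eta\tau$ for small $\tau$.*

*When $t_0=0$, one $\eta$ serves for all regular solutions whose initial values lie in a $C^1$ neighborhood of $u(0)$.*

*Proof.* **Step 1: the two-scale equations.** Rational directions are dense. We can therefore choose $e\in\mathbb Z^d\setminus\{0\}$, a closed ball $\Omega_0\subset\Omega$, and a compact neighborhood $I_0$ of $t_0$ in $[0,T]$ such that
$$b(t,x):=|e|^{-2}\,e\cdot F_{pp}(x,u,\nabla u)e>\Lambda_*\quad\text{on }I_0\times\Omega_0.$$
By (1.6), $\beta=(b-S)/(1+S)$ ranges over a compact subset of $(\Lambda_0,\infty)$ there. Take $\rho$ from Lemma 4.1, and fix a smooth $\chi\not\equiv0$ supported in the interior of $\Omega_0$.

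Let $1/h$ run through the positive integers and put $\tau=\kappa h^{2\nu}$, where $\kappa$ is a large constant chosen below. We look for
$$V^m=\big(hv^m(t,x,e\cdot x/h),\ \sigma^m(t)\big)\big|_{t=t^{n_0+m}}, \tag{4.1}$$
where $v^m(t,x,\theta)$ is $2\pi$-periodic in $\theta$. Denote the average in $\theta$ by $\langle\cdot\rangle$.

Call a sequence of smooth functions of $(t,x,\theta)$, or of $t$ alone, *admissible* if it has two properties. Every derivative of its $m$th term is $O(\rho^{m-M})$, uniformly in $M$ and $n_0$. Its terms do not depend on $\theta$ when $x\notin\operatorname{supp}\chi$.

Insert $Y$ into (1.4) for $1\le m<M$. For $m=0$, insert it into the Euler scheme and into the relation $r=\sqrt{E_1[u]}$. From each residual subtract its value at $V=0$. The subtracted terms are negligible for $m\ge1$, and all of them are negligible if $t_0=0$.

Divide the residuals of (1.4a) by $h$, and write $(g(\bar u),Du)=\int(F_uDu+F_p\cdot\nabla Du)\,dx$. Replace $\nabla$ by $\nabla_x+h^{-1}e\,\partial_\theta$, and replace each integral by the integral of the $\theta$-average. The last change is negligible. Indeed, for smooth $H$, its Fourier series gives
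$$\int_\Omega H(x,e\cdot x/h)\,dx-\int_\Omega\langle H\rangle\,dx=O(h^k)\quad\text{for all }k.$$

Now use (2.3) and expand in $h$ at fixed $(t,x,\theta)$, including the time shifts $t\pm\kappa h^{2\nu}$. This gives a formal series $\sum_{j\ge0}h^j\mathcal R_j(v,\sigma)$. Each $\mathcal R_j$ vanishes at $(0,0)$ and is built from derivatives, integrals, and smooth functions of at most three consecutive terms. It therefore maps small admissible sequences to admissible sequences.

To write the leading term, put
$$f(y)=F(x,u,\nabla u+ye),\qquad \Phi[v]=\Big(\int_\Omega\langle f(\partial_\theta v)\rangle\,dx\Big)^{1/2},\qquad \xi^m=\frac{r(t)+\hat\sigma^m}{\Phi[\bar v^m]},$$
where the dependence of $f$ on $(t,x)$ is suppressed. The equation $\mathcal R_0=0$ is
$$Dv^m=\kappa(-|e|^2\partial_\theta^2)^{\nu-1}\partial_\theta\Big[|e|^2\partial_\theta\big((1+S)\hat v^m-S\bar v^m\big)+\xi^mf'(\partial_\theta\bar v^m)\Big], \tag{4.2a}$$
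$$D\sigma^m=\frac1{2\Phi[\bar v^m]}\int_\Omega\big\langle f'(\partial_\theta\bar v^m)\,\partial_\theta Dv^m\big\rangle\,dx,\qquad r(t)+\sigma^0=\Phi[v^0], \tag{4.2b}$$
for $0\le m<M$, with the Euler formulas at $m=0$.

**Step 2: the leading profile.** We take $\langle v^m\rangle=0$ and $v^m=0$ outside $\Omega_0$. For a small $a>0$ we impose the terminal condition
$$v^M=a\chi(x)\cos\theta. \tag{4.3}$$
Let $\partial_\theta^{-1}$ give the mean-free primitive of the mean-free part. Then (4.2a) is equivalent to
$$\hat v^m-\frac S{1+S}\bar v^m+\frac{\xi^m\,\partial_\theta^{-1}f'(\partial_\theta\bar v^m)}{(1+S)|e|^2}+\frac{(-|e|^2\partial_\theta^2)^{-\nu}Dv^m}{(1+S)\kappa}=0. \tag{4.4}$$

For fixed $t$, consider sequences in $C(\Omega_0;H^2_\theta)\times\mathbb R$ with zero $\theta$-average, normed by
$$\max_m\rho^{M-m}\big(\|v^m\|_{C(\Omega_0;H^2_\theta)}+|\sigma^m|\big).$$
Composition with a smooth function is a smooth map on $H^1_\theta$. Hence (4.4), (4.2b), and (4.3) define a smooth map near zero in this space. Its derivatives are bounded uniformly in $M$, since $\rho^{m-M}\le1$.

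The linearization at zero decouples, because $f'(0)$ does not depend on $\theta$. Its $\sigma$ part is $\sigma\mapsto(\sigma^0,D\sigma)$. Forward summation inverts this with a uniform bound, since $\rho>1$. Its $v$ part is the operator of Lemma 4.1 plus an operator of norm $O(1/\kappa)$. For large $\kappa$, the inverse is therefore bounded uniformly in $M$.

The inverse function theorem now gives a unique small solution $(v_0,\sigma_0)=O(a)$, for all $a$ below a bound independent of $M$. The solution is smooth in $t$, and the linearization about it is still uniformly invertible.

To see that it is admissible, regard $\xi^m(t)=1+O(a)$ as known. For each $(t,x,\theta_0)$, consider (4.4) for $H^2_\theta$-valued sequences with terminal value $a\chi(x)\cos(\theta+\theta_0)$. By the same argument this problem has a unique small solution, which must be $v_0(t,x,\cdot+\theta_0)$. The implicit function theorem makes it smooth in $(t,x,\theta_0)$ in the weighted norm, uniformly in $M$. By uniqueness it vanishes where $\chi$ does.

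By the last statement of Lemma 4.1,
$$Dv_0^{M-1}=a\gamma\chi\cos\theta+O(a/\kappa+a^2),\qquad\gamma\ge1.$$
We fix $\kappa$ large and then $a$ small, so that also
$$\int_\Omega\chi\,\langle Dv_0^{M-1}\cos\theta\rangle\,dx\ge\frac a4\|\chi\|^2. \tag{4.5}$$

**Step 3: the corrections.** Substitute $(v,\sigma)=\sum_jh^j(v_j,\sigma_j)$. For $j\ge1$, the coefficient of $h^j$ requires that $\mathcal R_0'(v_0,\sigma_0)(v_j,\sigma_j)$ equal an admissible source determined by earlier terms.

The average $\langle v_j\rangle$ occurs only in the $\theta$-average of the linearized (4.2a), which prescribes $D\langle v_j\rangle$. We solve this on all of $\Omega$ by forward summation from $\langle v_j^0\rangle=0$. The result is admissible because $\rho>1$.

The mean-free part of the source is supported in $\operatorname{supp}\chi$. Thus the invertible linearization of Step 2 determines $\sigma_j$ and the mean-free part of $v_j$, to which we give zero terminal value. They are smooth in $t$. Once the variation of $\xi^m(t)$ is known, the argument with parameters $(t,x,\theta_0)$ applies to this linear problem too, and shows admissibility.

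Sum the series as in Lemma 2.2, and define $V$ by (4.1). Each $x$-derivative costs one factor $h^{-1}\le C\tau^{-1}$, which gives property 1. The residuals vanish to every order in $h$, so they are negligible. The scheme is linear in the new time level, and by the formula leading to (2.1) its inverse is polynomially bounded. This gives property 2.

**Step 4: the dissipation.** Let $\varphi=\chi\cos(e\cdot x/h)$. Since $DZ=O(\tau)=O(h^2)$, (4.5) gives
$$(DY_u^{M-1},\varphi)\ge\tfrac a4\|\chi\|^2h-O(h^2).$$
The mean of $\varphi$ is negligible, and $\|(-\mathcal G)^{1/2}\varphi\|\le Ch^{1-\nu}$. By duality, $\|DY_u^{M-1}\|_*\ge ch^\nu$. This is property 3, with $\eta$ depending only on $e,\chi,\kappa$, and $a$.

The choices of $\kappa$ and $a$ used only $e$, $\chi$, the range of $\beta$, the lower bound $C_0$, and bounds for $f$ and its derivatives in $y$. If $t_0=0$, all of these can be kept for $C^1$-close initial data, after shrinking $I_0$ for each datum. ∎

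## 5. Divergence

### 5.1. Loss of energy

We have little control of the scheme after the oscillation has formed. The next lemma needs only the energy law.

**Lemma 5.1.** *Let $u$ be regular on $[0,T]$, and let $(u^n,r^n)$ be an approximate solution starting from $u(0)$. Suppose that $\|Du^{n_1}\|_*^2\ge\eta\tau$, where $\eta>0$, $n_1\ge1$, and $t^{n_1}\to t_0<T'\le T$. If $u_\tau\to u$ in distributions on $(0,T')\times\Omega$, then*
$$\limsup\,(r^n)^2\le E_1[u(t)]-\eta\qquad\text{whenever }t^n\to t\in(t_0,T'). \tag{5.1}$$
*In particular, $(u_\tau,r_\tau)$ does not converge to $(u,r)$ in distributions on $(0,T')\times\Omega$.*

*Proof.* The quantity $(\tilde E^n)^{1/2}$ is a seminorm of $(w^n,w^{n-1})$. It therefore stays bounded under negligible defects, and (1.5) holds up to negligible errors. Also $\tilde E^1\to E[u(0)]$.

Summing (1.5) gives $\tau^{-1}\sum\|u^{n+1}-u^n\|_*^2\le C$. For BDF2 we use here that $u^{n+1}-u^n=\frac23Du^n+\frac13(u^n-u^{n-1})$. When $\nu=2$, mass is conserved up to negligible errors. Hence
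$$\|w^n\|_1\le C,\qquad\|u^n-u^m\|_*\le C|t^n-t^m|^{1/2}. \tag{5.2}$$
By the Arzelà–Ascoli theorem, every subsequence of $u_\tau$ has a further subsequence converging in $L^2$, uniformly in time. Under our hypothesis, $u^n\rightharpoonup u(t)$ in $H^1$ whenever $t^n\to t<T'$.

The step function $Du^n/\tau$ converges weakly to $u_t$ in $L^2$ in time, with values in the space normed by $\|\cdot\|_*$. This remains true if its value on the single step $n_1$ is replaced by zero. Let $t^m\to t'\in(t_0,t)$. By (1.5) and lower semicontinuity,
$$\limsup\tilde E^m\le E[u(0)]-\int_0^{t'}\|u_t\|_*^2\,dt-\eta=E[u(t')]-\eta.$$

For Euler and CN, $Q(w^n)\le\tilde E^n$. For BDF2, convexity gives $Q(\frac12(3w^n-w^{n-1}))\le\tilde E^n$, and so
$$Q(w^n)^{1/2}\le\tfrac23(\tilde E^n)^{1/2}+\tfrac13Q(w^{n-1})^{1/2}.$$
Since $n-m\to\infty$, in all three cases $\limsup Q(w^n)\le E[u(t')]-\eta$. Let $t'\uparrow t$ and use $\liminf L[u^n]\ge L[u(t)]$. This proves (5.1).

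The functions $r_\tau$ are bounded. By (5.1) and Fatou's lemma, they cannot converge weakly to $\sqrt{E_1[u]}$. ∎

### 5.2. The convergence criterion

**Theorem 5.2.** *Let $u$ be a regular solution of (1.2) on $[0,T]$. For each of the three schemes and each $S\ge0$, the following are equivalent.*

*(a) $\Lambda(t)\le\Lambda_*$ for all $t\in[0,T]$.*

*(b) Every approximate solution starting from $u(0)$ satisfies the optimal estimate (3.6).*

*(c) Every approximate solution starting from $u(0)$ converges to $(u,\sqrt{E_1[u]})$ in distributions on $(0,T)\times\Omega$.*

*Proof.* Theorem 3.2 shows that (a) implies (b), and (b) clearly implies (c).

If (a) fails, then by continuity $\Lambda(t_0)>\Lambda_*$ for some $t_0\in(0,T)$. Apply Proposition 4.2 with $M=\lceil\tau^{-1/2}\rceil$, so that $V^0$ and $V^1$ are negligible. Put $w^n=Z^n$ for $n<n_0$ and $w^n=Y^{n-n_0}$ for $n_0\le n\le n_0+M$, and continue with the exact scheme. This is an approximate solution starting from $u(0)$. Lemma 5.1 applies with $n_1=n_0+M-1$, so (c) fails. ∎

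### 5.3. Divergence in exact arithmetic

Let $\mathcal U$ be the set of $u_0\in C^\infty(\Omega)$ for which $I+F_{pp}(x,u_0,\nabla u_0)$ is positive definite everywhere and $F_{pp}(x,u_0,\nabla u_0)$ has an eigenvalue above $\Lambda_*$ somewhere. This set is open in the Fréchet space $C^\infty(\Omega)$, so its residual subsets are dense. By short-time existence for strictly parabolic quasilinear equations with smooth data on a compact manifold [9], each $u_0\in\mathcal U$ has a regular solution on some $[0,T]$.

**Theorem 5.3.** *For every $u_0$ in a residual subset of $\mathcal U$, there is a sequence $\tau\to0$ along which the exact solution of (1.4), with $u^0=u_0$, does not converge to $(u,\sqrt{E_1[u]})$ in distributions on $(0,T')\times\Omega$ for any $T'\in(0,T]$.*

*Proof.* Cover $\mathcal U$ by countably many open subsets $\mathcal V$, on each of which Proposition 4.2 holds at $t_0=0$ with a single $\eta$. Fix one of them and put
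$$\mathcal O_k=\big\{u_0\in\mathcal V:\ \|Du^n\|_*^2>\eta\tau\ \text{ for some }\tau>0\text{ and }n\ge1\text{ with }n\tau<1/k\big\}.$$
Each iterate depends continuously on $u_0$, so $\mathcal O_k$ is open.

To prove density, fix $u_0\in\mathcal V$ and an integer $s$. Apply Proposition 4.2 with
$$M=\big\lceil(s+1)|\log\tau|/\log\rho\big\rceil.$$
Then $Y_u^0\to u_0$ in $H^s$.

Since $Y$ is bounded in $W^{1,\infty}\times\mathbb R$, $N(\bar Y_u^m)$ is bounded in $H^{-1}$ and $N'(\bar Y_u^m)$ is bounded from $H^1$ to $H^{-1}$. By (2.1), each step of (2.2) has norm at most a constant $C$ on $(H^1\times\mathbb R)^2$. The product $C^M$ is bounded by a power of $1/\tau$, so Lemma 2.1 applies.

The exact numerical solution with datum $Y_u^0$ thus differs negligibly from $Y$ up to step $M$. By property 3, it satisfies $\|Du^{M-1}\|_*^2>\eta\tau$ for small $\tau$. Since $s$ is arbitrary and $M\tau\to0$, the set $\mathcal O_k$ is dense in $\mathcal V$.

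For $u_0\in\bigcap_k\mathcal O_k$, Lemma 5.1 applies along a sequence $\tau\to0$ with $t_0=0$. ∎

**Corollary 5.4.** *Suppose that $I+F_{pp}$ is positive definite everywhere. The unperturbed scheme converges to $(u,\sqrt{E_1[u]})$ in distributions for every smooth solution if and only if $F_{pp}\le\Lambda_*I$ everywhere.*

*Proof.* Sufficiency is Theorem 3.2. If the inequality fails at some $(x,u,p)$, then $\mathcal U$ is nonempty and Theorem 5.3 applies. ∎

### 5.4. Convergence to a different equation

Under growth conditions, the failure can be seen in $u_\tau$ alone.

**Theorem 5.5.** *Let $d\le3$ and $F=F_1(x,p)+W(u)$, where $|\partial_pF_1|\le C(1+|p|)$ and $W$ is a polynomial of degree at most four. For every $u_0$ in a residual subset of $\mathcal U$, the exact solution of (1.4) has the following properties along some sequence $\tau\to0$.*

*(i) For no $T'\in(0,T]$ does $u_\tau$ converge to $u$ in $L^2(0,T';H^1)$.*

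*(ii) Suppose that $F_1=\frac12p\cdot A_1(x)p$ with $A_1\ge0$. Then $u_\tau$ converges in $L^\infty(0,T;L^2)$ to a distributional solution of*
$$v_t=\mathcal G\big(Lv+\xi(t)g(v)\big),\qquad v(0)=u_0, \tag{5.3}$$
*for some $\xi\in L^\infty(0,T)$. The function $v$ does not coincide with $u$ on any interval $[0,T']$.*

*Proof.* The condition $\mathcal Gg(u_0)\ne0$ is open. It is dense in $\mathcal U$, because $\mathcal Gg'(u_0)$ has a nonzero principal symbol there. Add it to the residual set of Theorem 5.3, and take the sequence of time steps constructed there.

Put $\xi^n=\hat r^n/\sqrt{E_1[\bar u^n]}$. By (5.2), after passing to a subsequence, $\xi_\tau\to\xi$ weak-star in $L^\infty$. Likewise $u_\tau$ and $\bar u_\tau$ converge to some $v$ in $L^4$, uniformly in time, and weakly in $H^1$ at each time.

Assume either that $F_1$ is as in (ii), or that the convergence is strong in $L^2(0,T';H^1)$. In both cases $(g(\bar u_\tau),\varphi)\to(g(v),\varphi)$ in $L^2(0,T')$ for every smooth $\varphi$. Passing to the limit in (1.4a) gives (5.3). In both cases we also have $\liminf E_1[\bar u_\tau]\ge E_1[v]$ for almost every $t$, along a further subsequence.

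Suppose that $v=u$ on $[0,T']$. Then (5.1) and Fatou's lemma give
$$\xi(t)\le\big(1-\eta/E_1[u(t)]\big)^{1/2}<1\quad\text{for almost every }t<T'.$$
Subtracting (5.3) from (1.2) gives $(1-\xi)\mathcal Gg(u)=0$. By continuity $\mathcal Gg(u_0)=0$, a contradiction. This proves both statements. ∎

The error can be large, and it occurs for explicit analytic data.

**Proposition 5.6.** *Consider the Euler scheme with $d=\nu=1$, $\lambda=S=0$, and $E_1=1+\frac b2\|u_x\|^2$, where $b>1$. The flow is $u_t=(1+b)u_{xx}$. Let $u^0=(2-\cos x)^{-1}$, and let $c_k^n$ be the Fourier coefficients of $u^n$. Then*
$$\liminf_{\tau\to0,\ t^n\to t}c_1^n/c_1^0\ge e^{-2t},$$
*whereas the exact ratio is $e^{-(1+b)t}$.*

*Proof.* Put $\Phi^n=\sqrt{E_1[u^n]}$, $\alpha^n=br^n/\Phi^n$, and $\gamma^n=br^{n+1}/\Phi^n$. The scheme gives
$$c_k^{n+1}=\frac{1-\tau k^2\gamma^n}{1+\tau k^2}\,c_k^n,\qquad 1+\gamma^n=\frac{1+\alpha^n}{1+y^n}, \tag{5.4}$$
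where
$$y^n=\frac{b^2\tau}{2(\Phi^n)^2}\big(u^n_{xx},(1-\tau\partial_x^2)^{-1}u^n_{xx}\big)\ge0.$$

We have $\alpha^0=b$. If $\alpha^n\ge-1$, then $-1\le\gamma^n\le\alpha^n$. When $\gamma^n<0$, every multiplier in (5.4) is at least $|\gamma^n|$, so $\Phi^{n+1}\ge|\gamma^n|\Phi^n$. Hence $\alpha^{n+1}=\gamma^n\Phi^n/\Phi^{n+1}\ge-1$. By induction, $-1\le\gamma^n\le\alpha^n$ for all $n$, and so $r^n$ is nonincreasing.

Since $\sqrt{E_1}$ is convex, (1.4b) shows that $\Phi^n-r^n$ is nonnegative and nondecreasing. In particular $\alpha^n\le b$. Moreover, $\alpha^{n+1}>0$ implies $\alpha^n\ge\alpha^{n+1}$. This follows from the monotonicity of $r^n$ when $\Phi^{n+1}\ge\Phi^n$, and from that of $\Phi^n-r^n$ otherwise.

Fix $\varepsilon>0$ and suppose that $\alpha^n\ge1+2\varepsilon$. The same bound then holds at all earlier steps. Since
$$\sum_m(\alpha^m-\gamma^m)\le b\sum_m(r^m-r^{m+1})\le C,$$
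we have $\gamma^m\ge1+\varepsilon$ for all but at most $C/\varepsilon$ indices $m<n$.

Take $R=R(\varepsilon)$ large and $\tau k^2\in[R,2R]$. At every nonexceptional step, the multiplier in (5.4) has modulus at least $1+\varepsilon/2$. The numbers $\tau k^2$ become dense in $[R,2R]$ as $\tau\to0$. We can therefore choose $k$ so that each exceptional multiplier has modulus at least some $c(\varepsilon)>0$.

Now $c_k^0=3^{-1/2}(2-\sqrt3)^{|k|}$, while $c_k^n$ is bounded by the energy law. It follows that $n\le C_\varepsilon|k|=O(\tau^{-1/2})$.

Thus $\gamma^n\le1+2\varepsilon$ after $O(\tau^{-1/2})$ steps, and $\gamma^n\le b$ before that. Use (5.4) with $k=1$, let $\tau\to0$, and then let $\varepsilon\to0$. ∎

## 6. Concluding remarks

For regular periodic solutions, the three SAV schemes converge under all negligible perturbations exactly when
$$S\ge\frac{\max_t\Lambda(t)-\Lambda_0}{1+\Lambda_0}.$$
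The auxiliary variable provides energy stability for every splitting, but it leaves the threshold of the underlying implicit-explicit scheme unchanged. Above the threshold, an oscillation can drain a fixed amount of energy from $r^2$ while the modified energy continues to decrease.

These oscillations have wavelength proportional to $\tau^{1/(2\nu)}$. Our results are therefore consistent with convergence as $\tau\to0$ on a fixed spatial grid [16].

We have not treated boundaries or data of limited regularity, both of which [11] covers in the semilinear case. We have also not identified the limit of $u_\tau$ above the threshold for general $F$. When the threshold is first exceeded at a positive time, our divergence result uses negligible perturbations, and the behavior in exact arithmetic remains open.
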